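# The Price of Causality in Relaxed Product MDPs with Soft Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed product Markov decision process (MDP) handles an infeasible linear temporal logic (LTL) task by letting the agent revise each observed label at a Hamming cost. Each revision is made before the future is known, so the optimal cost can exceed the true distance between the trace and the task. This paper determines the worst ratio of the two, called the price of causality. As the discount factor $\gamma$ tends to $1$, the price of every task is either bounded or of order $1/(1-\gamma)$, and a graph condition decides which. For tasks of the first kind with $M$ propositions and $n$ automaton states, the worst price is $\Theta(M\min\{n^2\log n,\,1/(1-\gamma)\})$. The upper bound is achieved by a randomized repair that knows neither the MDP nor $\gamma$. In terms of formula length, the worst bounded price is singly exponential. The lower bounds also apply to the behavior of the policies that the relaxed product selects.

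## I. INTRODUCTION

Control of an MDP under an LTL task is usually reduced to a problem on the product of the MDP with an automaton [2]. When the task is infeasible, this product does not distinguish a near miss from a complete failure. Guo and Dimarogonas [3] addressed this for deterministic systems by allowing the automaton to read a letter other than the observed one, at the cost of their Hamming distance. Cai, Xiao, Li, and Kan [1], [4] carried the construction over to MDPs, and [1] applies reinforcement learning to the resulting *relaxed product MDP*.

The passage to MDPs changes the meaning of the cost. In a deterministic system the agent knows its whole trace in advance, so the relaxed product computes the distance from the trace to the task. In an MDP the agent must revise the present label without knowing the later ones. It then pays both for violating the task and for guessing wrongly which revision will be cheapest. We ask how large the second effect can be, and for which tasks it stays bounded.

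**Related Works:** Revision of specifications over MDPs is studied in [1], [4], [5]. To our knowledge, no bound on the ratio considered here was known. The closest results in automata theory are those of Benedikt, Puppis, and Riveros [6], [7] on offline and deterministic streaming repair of regular languages. They concern the worst-case number of edits, in total or per letter, whereas we compare online and offline costs on the same input. Our covering relation is adapted from [6]. Weighted automata give a general framework for deterministic [8] and randomized [9] competitive analysis, in which our problem is the special case of Hamming repair.

Several ingredients are borrowed. The phases in Section V-B follow the marking method [10], [11]. Following a robber's trail is a standard device in pursuit games. Randomized pursuit was studied in [12] on undirected graphs where waiting is allowed, while our graphs are directed and need not allow waiting. Our main lower bound is built on Wielandt's digraph [13]. The postponement argument in Lemma 1 is known; see, e.g., [14].

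**Contributions:** (i) We characterize the tasks with bounded price by a property called recoverability. Every other task has price $\Theta(1/(1-\gamma))$. (ii) For recoverable tasks, we give a model-free randomized repair with ratio $O(Mn^2\log n)$. Its core is a pursuit strategy with expected capture time $O(n^2)$. (iii) We prove a lower bound that matches simultaneously in $M$, $n$, and $\gamma$. As $\gamma\to1$, it survives any fixed lookahead. (iv) We show that the worst bounded price is $2^{\Theta(|\phi|)}$, although $n$ can be doubly exponential in the length of the formula $\phi$.

## II. PRELIMINARIES

### A. Probabilistic Labeled MDP

Let $\Pi$ be a set of $M\ge1$ atomic propositions and let $\Sigma=2^\Pi$. A probabilistic labeled MDP (PL-MDP) $\mathcal M$ has finitely many states and actions, transition probabilities $p_S(s,a,s')$, label probabilities $p_L(s,l)$ for $l\in\Sigma$, and a fixed initial state and label. The agent observes states and labels. Policies may use the whole history and private randomness. The label sequence $w=w_0w_1\ldots$ is the *trace*. A *chain* is a PL-MDP with one action and deterministic labels.

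For letters $l,l'$ and infinite words $w,v$, with $0<\gamma<1$, put
$$\rho(l,l')=|l\triangle l'|,\qquad \rho_\gamma(w,v)=\sum_{t\ge0}\gamma^t\rho(w_t,v_t).$$

### B. LTL and the Relaxed Product MDP

Let $\phi$ be a satisfiable LTL formula with set of models $\mathcal L\subseteq\Sigma^\omega$. Let $\mathcal A_\phi$ be a limit-deterministic generalized Büchi automaton (LDGBA) for $\mathcal L$, with state set $Q$. We use only the following property, which holds for the automata of [15] and for every good-for-MDPs automaton [16].

**(G)** If the trace of a chain satisfies $\phi$ almost surely, then the choices of $\mathcal A_\phi$ can be resolved from the history of the chain so that the run is almost surely accepting.

The tracking frontier of [1] only records progress through the accepting sets and plays no role below.

**Definition 1.** At time $t$ in the *relaxed product MDP*, the agent sees $w_t$ and then chooses an action of $\mathcal M$, a letter $v_t\in\Sigma$, and a move of $\mathcal A_\phi$ on $v_t$. The *relaxed value* $J_{\rm rel}(\mathcal M)$ is the infimum of $\mathbb E\,\rho_\gamma(w,v)$ over policies whose automaton run is almost surely accepting.

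This is the lexicographic objective of [1, Problem 2], with two conventions. We omit the extra factor $p_L(s',l')$ that [1] places in the step cost; it equals $1$ in all our lower bounds. We also treat $\epsilon$-moves as instantaneous. A run has at most one, so charging it a time step would multiply the cost by a factor in $[\gamma,1]$.

## III. Problem Statement and Challenge

**Definition 2.** The *hindsight violation* of a trace and the *hindsight value* of $\mathcal M$ are
$$d_\gamma(w)=\inf_{y\in\mathcal L}\rho_\gamma(w,y),\qquad J_{\rm hs}(\mathcal M)=\inf_\mu\mathbb E^\mu d_\gamma(w),$$
where $\mu$ ranges over policies of $\mathcal M$. The *price of causality* $\kappa_\phi(\gamma)$ is the least $\kappa\ge1$ such that $J_{\rm rel}(\mathcal M)\le\kappa J_{\rm hs}(\mathcal M)$ for every PL-MDP $\mathcal M$.

**Example 1.** Let $\phi=\Box(a\to\Box\neg b)$. A chain emits $\{a\}$, followed by $\{b\}^\omega$ with probability $1-\gamma$ and by $\emptyset^\omega$ otherwise. In hindsight, one deletes $a$ only on the first branch, so $J_{\rm hs}\le1-\gamma$. The agent must either revise the first letter at cost $1$ or delete every later $b$ at expected cost $\gamma$. Thus $\kappa_\phi(\gamma)\ge\gamma/(1-\gamma)$.

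**Problem 1.** Determine the formulas for which $\sup_\gamma\kappa_\phi(\gamma)<\infty$, and determine how large the price can be for them.

Example 1 rests on an irreversible transition. The challenge is that reversibility does not obviously help. After a wrong revision, the agent has to catch up with an automaton run that keeps moving and whose identity is unknown.

## IV. Automaton Analysis

### A. Monitor and Causal Repairs

A finite word is *viable* if it is a prefix of a word in $\mathcal L$. An infinite word is viable if all its prefixes are. Since $\gamma<1$, the infimum defining $d_\gamma$ can equally be taken over viable infinite words.

The *monitor* of $\phi$ is the minimal deterministic automaton for the viable finite words, with its rejecting sink removed. Let $n$ be its number of states. A word $u$ is *readable* from a state $p$ if it labels a walk from $p$, whose endpoint is written $p\cdot u$. Every state has an outgoing edge.

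A *causal repair* is a possibly randomized rule that chooses $v_t$ from the history up to time $t$, including $w_t$, and produces a viable word $v$. On a chain, a repair with *lookahead* $\lambda$ may also see the next $\lambda$ states.

**Lemma 1.** *The following hold.*

1. *$J_{\rm rel}$ is the infimum of $\mathbb E\,\rho_\gamma(w,v)$ over joint choices of a policy and a causal repair.*
2. *$n\le|Q|$.*
3. *$J_{\rm hs}\le J_{\rm rel}\le \frac{M}{1-\gamma}J_{\rm hs}$.*

*Proof.* 1) Accepted words are viable, which gives one inequality. Conversely, follow a policy and a causal repair for $T$ steps. Complete each resulting word $v_0\ldots v_{T-1}$ to an ultimately periodic word in $\mathcal L$. For each choice made at time $0$, the finite tree of histories, labeled by $v$ and extended by these completions, is a chain satisfying $\phi$. By (G) it yields an almost surely accepting policy. The cost increases by at most $M\gamma^T/(1-\gamma)$. Let $T\to\infty$.

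2) Let $u$ be viable. Every state of $\mathcal A_\phi$ reached on $u$ accepts a subset of $u^{-1}\mathcal L$. If all these subsets were proper, each would omit an ultimately periodic word of $u^{-1}\mathcal L$. A chain that emits $u$ and then selects one of the omitted words at random would contradict (G). So $u^{-1}\mathcal L$ is the language of a state in $Q$, and this language determines the monitor state of $u$.

3) The first inequality holds because $d_\gamma(w)\le\rho_\gamma(w,v)$ for viable $v$. For the second, copy $w_t$ whenever viability permits. If the first change occurs at time $\tau$, the cost is at most $M\gamma^\tau/(1-\gamma)$. Since $w_0\ldots w_\tau$ is not viable, $d_\gamma(w)\ge\gamma^\tau$. ∎

### B. Recoverable Tasks

Two monitor states are *concurrent* if they are reached from the initial state by words of equal length. A *loop* at $q$ is a nonempty word $z$ with $q\cdot z=q$. A state with a loop is *recurrent*, and its *period* $d(q)$ is the greatest common divisor of its loop lengths. A state $p$ *covers* a recurrent state $q$ if every loop at $q$ is readable from $p$. A *component* means a strongly connected component.

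**Definition 3.** The task $\phi$ is *recoverable* if, whenever $p,q$ are concurrent and $q$ is recurrent, some walk from $p$ of length divisible by $d(q)$ ends in a state covering $q$. The empty walk is allowed.

In particular, a task whose monitor is strongly connected and aperiodic is recoverable.

**Lemma 2.** *Let $q$ be recurrent and let $z$ be a loop at $q$ of length $m$.*

1. *If $p$ covers $q$, then so does $p\cdot z$. Moreover, the label of every walk from $q$ inside its component is readable from $p$.*
2. *If $\phi$ is recoverable and $p,q$ are concurrent, then some walk from $p$ to a state covering $q$ has length $\ell\le(n-1)m$ with $m\mid\ell$.*

*Proof.* 1) Loops are closed under concatenation, and each finite walk from $q$ inside its component extends to a loop.

2) Modulo $m$, the loop lengths form a subsemigroup of $\mathbb Z_m$, hence the subgroup generated by $d(q)$. Appending a loop to the walk of Definition 3 therefore makes its length divisible by $m$. By 1), the endpoint still covers $q$. On a shortest such walk, the states at times $0,m,\ldots,\ell$ are distinct. ∎

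### C. Tasks That Are Not Recoverable

**Theorem 1.** *If $\phi$ is not recoverable, then $\kappa_\phi(\gamma)=\Theta(1/(1-\gamma))$ as $\gamma\to1$. The lower bound is attained on chains and holds for repairs with any fixed lookahead $\lambda$.*

*Proof.* The upper bound is in Lemma 1. Let $p,q$ violate Definition 3. They are distinct, so they are reached by words $u,u'$ of a common length $\ell\ge1$. Let $Y$ be the set of states reached from $p$ by walks of length divisible by $d(q)$. No state of $Y$ covers $q$, and a loop at $q$ maps $Y$ into $Y$ wherever it is readable.

There is a single loop $z$ at $q$ that is unreadable from every state of $Y$. To build it, repeatedly pick a state in the current image of $Y$ and append a loop that this state cannot read. By determinism, the size of the image decreases each time.

Let $x\in\mathcal L$ be ultimately periodic with prefix $u$. Obtain $y$ from the viable word $u'z^\omega$ by replacing its first $\ell+\lambda$ letters with those of $x$. A chain emits these letters, then follows $y$ with probability $1-\gamma$ and $x$ otherwise. Thus
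$$J_{\rm hs}\le(1-\gamma)M(\ell+\lambda).$$

A repair chooses its first $\ell$ letters before it sees the branch. If they differ from $u$, it pays at least $\gamma^\ell$. Otherwise its state lies in $Y$ at every time $\ell+j|z|$. On the branch $y$, it must then alter the copy of $z$ starting at that time for every $j\ge\lambda$. Its expected cost is at least
$$(1-\gamma)\sum_{j\ge\lambda}\gamma^{\ell+(j+1)|z|}\ \ge\ \frac{\gamma^{\ell+(\lambda+1)|z|}}{|z|}.$$
In both cases the cost stays bounded away from zero as $\gamma\to1$. ∎

## V. Randomized Repair Synthesis

Throughout Sections V-A and V-B, $\phi$ is recoverable. We first catch up with one known run of the monitor and then decide which run to pursue.

### A. Pursuit of a Known Run

**Lemma 3.** *Let $p_0,r_0$ be concurrent. There is a randomized causal rule with the following property. For every fixed finite or infinite word $x$ readable from $r_0$, it outputs a word of the same length that is readable from $p_0$ and differs from $x$ in at most $25n^2-1$ positions in expectation.*

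Write $r_t=r_0\cdot x_0\ldots x_{t-1}$ for the *target* and $p_t$ for the state reached on the output. These states are always concurrent.

While the target stays in a component $C$ that contains a cycle, the rule repeats the round in Algorithm 1 with fresh randomness. As soon as $p_t$ covers $r_t$, the rule *locks*: it copies $x$ until the target leaves $C$. At a step where the target changes component, the rule outputs any readable letter and starts afresh.

> **Algorithm 1.** One round in $C$. Time is counted from the start of the round, which is cut off after $R=6n|C|$ steps.
>
> 1. Draw $\sigma\in\{0,\ldots,R-1\}$ and $j\in\{1,\ldots,2n\}$ uniformly and independently.
> 2. Output readable letters, chosen by a fixed rule, until time $\sigma$. Put $q=r_\sigma$. Let $z$ be a shortest loop at $q$ and put $m=|z|$.
> 3. *Approach.* Follow the walk of Lemma 2(2), ending at time $\tau_1=\sigma+\ell$.
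> 4. *Shadow.* For $k=1,\ldots,j-1$, select the latest $t\in[\sigma,\tau_k]$ with $r_t=q$ and $t\equiv\tau_k\pmod m$. Output $x_tx_{t+1}\ldots$ up to the target's first return to $q$ after time $t$. Let $\tau_{k+1}$ be the time at which this output ends.
> 5. *Ambush.* From time $\tau_j$, output $z$ repeatedly.

*Proof of Lemma 3.* In Step 4, the time $\sigma$ is eligible for $k=1$. For later $k$, the end of the excursion just replayed is eligible. Since $t\le\tau_k$, the step uses only letters already seen. By Lemma 2(1), all outputs are readable and every $p_{\tau_k}$ covers $q$.

We show that each round locks with probability at least $1/4$, whatever its starting state. By causality, we may replace the target's walk after its stay in $C$ by an infinite walk inside $C$.

Call $\sigma$ *good* if the target visits $r_\sigma$ at least $3n$ times in $[\sigma,R)$. Each state accounts for at most $3n-1$ times that are not good. Hence $\sigma$ is good with probability at least $1/2$.

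Fix a good $\sigma$, and let $\sigma=t_0<t_1<\cdots$ be the target's visits to $q$ from then on. We have $t_{3n-1}<R$ and $t_{i+1}-t_i\ge m$. Consider the shadowing process without locking, cutoff, or ambush. Let $t_{i_k}$ be the time it selects at $\tau_k$, and let $g_k=\tau_k-t_{i_k}$. This lag is a nonnegative multiple of $m$. Initially,
$$g_1=\ell-(t_{i_1}-t_0)\le\ell-mi_1 .$$
If the visit $t_{i_k+1}$ exists, then $\tau_{k+1}=t_{i_k+1}+g_k$. It follows that $i_{k+1}\ge i_k+1$ and
$$g_{k+1}=g_k-(t_{i_{k+1}}-t_{i_k+1})\le g_k-m(i_{k+1}-i_k-1).$$
By induction, $g_k+mi_k\le\ell+m(k-1)$. Since $\ell\le(n-1)m$,
$$i_k\le n+k-2\le3n-2\qquad(k\le2n). \tag{1}$$
In particular, every visit needed in the induction exists and precedes $R$.

Among the indices $j\le2n$, at most $m\le n$ are the last with their value of $\tau_j\bmod m$. For any other $j$, choose $k$ with $j<k\le2n$ and $\tau_k\equiv\tau_j\pmod m$, and put $t^*=t_{i_k}$. Then $t^*\equiv\tau_j\pmod m$ and $t^*>t_{i_j}$. Because $t_{i_j}$ was the latest eligible visit at time $\tau_j$, we get $t^*>\tau_j$. By (1), $t^*<R$.

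An ambush begun at $\tau_j$ has therefore output a whole number of copies of $z$ at time $t^*$. Its state covers $q=r_{t^*}$, so the round has locked by then. This proves the bound $1/4$.

The expected time to lock in $C$ is at most $4R=24n|C|$. The target never returns to a component, and it changes component at most $n-1$ times. The expected number of altered positions is thus at most $24n^2+n-1\le25n^2-1$. ∎

**Remark 1.** The proof applies to any strongly connected aperiodic digraph on $n$ vertices whose edges are given distinct labels. Covering then means equality. So a pursuer who sees a target meets it within $24n^2$ expected steps, provided the target's walk is fixed in advance, even if neither may stand still.

### B. Choosing the Run

The full repair works in *phases*, the first of which starts at time $0$.

> **Algorithm 2.** Model-free causal repair.
>
> 1. When a phase starts at time $t$, place a token on each monitor state reachable from the initial state in exactly $t$ steps. Order the tokens uniformly at random.
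> 2. Each token follows $w$ and dies at the first letter it cannot read. The first living token is the *leader*. The phase ends with the step at which the last token dies.
> 3. In the first phase, copy $w$ while its single token lives.
> 4. At a step where the leader dies, output any readable letter. From the next step, pursue the new leader by Lemma 3 with fresh randomness.

Put $H_n=\sum_{i=1}^n1/i$ and $\Delta_T(w,y)=|\{t\le T:w_t\ne y_t\}|$.

**Theorem 2.** *Let $\phi$ be recoverable. For every word $w$, every viable infinite word $y$, and every $T$, the output $v$ of Algorithm 2 satisfies*
$$\mathbb E\,\Delta_T(w,v)\le25n^2H_n\,\Delta_T(w,y). \tag{2}$$
*Consequently, for every $\gamma$,*
$$\kappa_\phi(\gamma)\le M\min\Big\{25n^2H_n,\ \frac1{1-\gamma}\Big\}.$$

*Proof.* The phases and the lifetimes of the tokens depend only on $w$. When a phase starts, one token occupies the current state of the run on $y$. It can die only once $w$ and $y$ have differed within that phase. Hence at most $\Delta_T(w,y)$ phases other than the first start by time $T+1$.

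The $i$th token in the random order becomes a leader only if it strictly outlives all earlier tokens. This has probability at most $1/i$. A phase therefore has at most $H_n$ leaders in expectation.

Charge the step at which a leader dies to its successor. Charge every other altered position to the leader being pursued. Conditional on all the orders, each pursuit receives a fixed word. By Lemma 3, each leader has expected charge at most $25n^2$, and the leader of the first phase has none. This proves (2).

For nonnegative $a_t$ we have
$$\sum_t\gamma^ta_t=(1-\gamma)\sum_T\gamma^T\sum_{t\le T}a_t.$$
Distinct letters are at distance between $1$ and $M$. Thus (2) gives $\mathbb E\,\rho_\gamma(w,v)\le25Mn^2H_n\,d_\gamma(w)$. Now run any policy of $\mathcal M$, apply Algorithm 2 with independent randomness, and average over $w$. Lemma 1 completes the proof. ∎

By Theorems 1 and 2, the price is bounded exactly for recoverable tasks. By Lemma 1(2), the bound also holds with the LDGBA size $|Q|$ in place of $n$.

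### C. Optimality of the Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $M\ge1$, $n\ge81$, and $\gamma\in[1/2,1)$, some recoverable LTL task over $M$ propositions, with at most $n$ monitor states, satisfies*
$$\kappa_\phi(\gamma)\ge cM\min\Big\{n^2\log n,\ \frac1{1-\gamma}\Big\}.$$
*The bound is attained on a chain. For every fixed lookahead, a ratio of $cMn^2\log n$ remains unavoidable when $\gamma$ is sufficiently close to $1$.*

*Proof.* See Appendix A. ∎

The tasks constructed there are safety tasks, so the monitor with its sink is itself an LDGBA. The bound is therefore tight in terms of $|Q|$ as well.

In terms of formula length, Theorem 2 gives only a doubly exponential bound. The next result removes one exponential.

**Theorem 4.** *If a recoverable task has a nondeterministic Büchi automaton with $\nu$ states, then $\kappa_\phi(\gamma)\le M\nu^2(\nu+1)^2$. When $\Pi$ consists of the propositions occurring in $\phi$, the worst value of $\sup_\gamma\kappa_\phi(\gamma)$ over recoverable formulas of length at most $L$ is $2^{\Theta(L)}$.*

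*Proof.* See Appendix B. ∎

### D. Consequences for the Selected Policy

An accepting policy whose cost is within $\eta$ of $J_{\rm rel}$ has expected hindsight violation at most $\kappa_\phi(\gamma)J_{\rm hs}+\eta$. For recoverable tasks, solving the relaxed product thus gives an $O(Mn^2\log n)$-approximation to least-violating control. Conversely, a gap between the two values can always be turned into a bad choice of action.

**Lemma 4.** *Suppose a chain $\mathcal H$ has a viable first letter and $J_{\rm rel}(\mathcal H)>K J_{\rm hs}(\mathcal H)$, where $K>0$. Then there is a PL-MDP $\mathcal M$ with $J_{\rm hs}(\mathcal M)>0$ in which the expected hindsight violation of $\eta$-optimal relaxed policies tends, as $\eta\to0$, to a value at least $KJ_{\rm hs}(\mathcal M)$.*

*Proof.* By Lemma 1(3), $J:=J_{\rm hs}(\mathcal H)>0$. So some trace of $\mathcal H$ has a longest viable prefix $u$, which is nonempty. Since the Hamming cube is connected, there are letters $l,l'$ at distance $1$ with $ul$ viable and $ul'$ not viable. Take an ultimately periodic $x\in\mathcal L$ extending $ul$. Obtain $y$ by replacing this occurrence of $l$ with $l'$. Then $d_\gamma(y)=\gamma^{|u|}$.

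Fix $\varepsilon\in(0,1)$ with $\varepsilon KJ<\gamma^{|u|}$. The initial state of $\mathcal M$ carries the first letter of $\mathcal H$ and has two actions. Action 1 continues as $\mathcal H$ with probability $\varepsilon$. Action 2 continues as $y$ with probability $\varepsilon KJ/\gamma^{|u|}$. Otherwise both continue as $x$.

The expected hindsight violations of the two actions are $\varepsilon J$ and $\varepsilon KJ$. Action 2 has relaxed value $\varepsilon KJ$, attained by outputting $x$. Action 1 has relaxed value at least $\min\{1,\varepsilon J_{\rm rel}(\mathcal H)\}>\varepsilon KJ$, according to whether the first letter is revised. Hence $\eta$-optimal policies choose action 2 with probability tending to $1$. ∎

The chains used for Theorems 1, 3, and 4 all have a viable first letter, so each lower bound transfers to policies.

**Complexity Analysis:** Recoverability is decidable in time polynomial in $n$ and $|\Sigma|$. A state $p$ fails to cover $q$ exactly when some walk from $q$ inside its component has a label unreadable from $p$. This is a reachability question on pairs of states. Definition 3 is then checked in the product of the monitor with $\mathbb Z_{d(q)}$.

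## VI. Case Studies

**Case 1: Surveillance.** For each of the four tasks tested in [1], a word is viable exactly when it avoids $\mathtt{Obs}$. Deleting $\mathtt{Obs}$ letter by letter is optimal, so the price is $1$. Those tasks therefore cannot exhibit the gap studied here. They also show a limitation of discounted violation: both values ignore the $\Box\Diamond$ conjuncts, whose repair can be postponed arbitrarily.

**Case 2: Ordering and timing.** The ordering task $\Box(a\to\bigcirc(\neg a\,\mathcal U\,b))$ has a strongly connected two-state monitor with self-loops, so its price is bounded. The timing task $\Box(a\leftrightarrow\bigcirc\neg a)$ also has two mutually reachable recurrent states. They are concurrent, neither covers the other, and a walk of even length cannot exchange them. Its price is $\Theta(1/(1-\gamma))$.

**Case 3: The need for randomization.** Let $\Pi=\{a,b\}$ and require that at most one proposition change at each step. The four recurrent monitor states form an aperiodic component, and the task is recoverable. Against a deterministic causal repair, take $w_0=\emptyset$ and $w_t=\Pi\setminus v_{t-1}$. Then $v_t\ne w_t$ for every $t\ge1$, at total cost at least $\gamma/(1-\gamma)$. Yet $w_1w_1w_2\ldots$ satisfies the task, so $d_\gamma(w)\le2$. Thus no deterministic repair that is independent of the MDP has a ratio bounded in $\gamma$.

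## VII. Conclusions

The relaxed product MDP approximates the true discounted violation, uniformly in the MDP and the discount factor, exactly for recoverable tasks. For these tasks the worst ratio is $\Theta(Mn^2\log n)$ in the automaton size and singly exponential in the formula length. For all other tasks it grows like the effective horizon $1/(1-\gamma)$. The corresponding classification for long-run average violation is left open.

## APPENDIX A: Proof of Theorem 3

**The task.** Let $k=2^h$ with $h\ge1$, and put $N=40k$. Write $\mathbf 0=\emptyset$ and $\mathbf 1=\Pi$, and fix $a\in\Pi$. The automaton $\mathcal D_k$ has states $0,\frac12,1,2,\ldots,N-1$ and initial state $0$.

An integer state $i$ moves to $i+1\bmod N$, except that $0$ moves to $\frac12$ on letters containing $a$. State $\frac12$ moves to $1$. The *pulse* states $[6k,7k)$ read only $\mathbf 1$. The *quiet* states $[12k,34k)$ read only $\mathbf 0$. All other states read every letter. The task consists of the infinite words readable from $0$.

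**The task is expressible in LTL.** We use two classical facts [18]. A deterministic automaton in which no word cyclically permutes two or more states recognizes a first-order definable language. A first-order definable set of infinite words is definable in LTL. Requiring all prefixes to lie in a first-order language is a first-order condition, so it suffices to exclude such permutations.

Lift the states to $\mathbb Z\cup(\frac12+N\mathbb Z)$. Each letter acts by a nondecreasing partial map that commutes with translation by $N$. Over $j\le N+1$ steps, a lifted run advances by between $j-1$ and $j$.

Suppose $u$ cyclically permutes a set $O$ of at least two states. The runs from $O$ on $u^\omega$ are infinite and never merge. After a cyclic shift of $u$, we may assume $6k\in O$. The first letter of $u$ is then $\mathbf 1$, so $O$ contains no quiet state and lifts into $[-6k,12k)$.

Let $\delta_t$ be the distance between the lowest and the highest lifted run, so $\delta_0<18k$. Whenever the lowest run is in state $6k$, the highest is not quiet, so $\delta_t\notin[6k,28k)$. This happens at least once in every $N+1$ steps, during which $\delta_t$ changes by at most $1$. By induction, $\delta_t<6k$ at all these times, and $\delta_t<18k+1$ always.

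Distinct translates $O+jN$ are more than $22k$ apart. So $u$ maps the lifted set $O$ onto a single translate, preserving order. It therefore fixes every state of $O$, a contradiction.

The monitor is a quotient of $\mathcal D_k$. It has at most $40k+1$ states, is strongly connected, and has closed walks of lengths $N$ and $N+1$. Hence the task is recoverable.

**Frames.** From here on, intervals consist of integers. A *frame* is a block of $N$ letters indexed from $0$. A run in state $i$ at index $t$ has *offset* $t-\lfloor i\rfloor\bmod N$. The offset increases by one when the run enters $\frac12$ and is otherwise constant. It increases at most once per frame.

For $B\subseteq[0,5k)$ and $P\subseteq[0,5k]$, let $F(B,P)$ be the frame with $\mathbf 1$ at the indices in $B\cup(P+[6k,7k))$ and $\mathbf 0$ elsewhere. All its $\mathbf 1$s precede index $12k$.

A run starting this frame in state $-e\bmod N$, where $0\le e\le5k$, reaches $0$ at index $e$. Its offset becomes $e'=e+1$ if $e\in B$, and $e'=e$ otherwise. If $e'\in P$, it sees $\mathbf 1$ in all pulse states and $\mathbf 0$ in all quiet states. It then reads the whole frame and ends in state $-e'\bmod N$.

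**The chain.** The trace starts with $k$ copies of $F([1,k],[0,5k])$. For $1\le j\le k$, *candidate* $j$ is the run obtained by adding $a$ to the first letter of copy number $k-j+1$ and making no other change. It finishes these frames at offset $j$.

There follow $h$ stages. Each starts with candidates at offsets $1,\ldots,k'$, where $k'=k,k/2,\ldots,2$ in turn. Put
$$U=(k'/2,k'],\qquad P_0=[1,k'/2],\qquad P_1=U+4k.$$
With $\lambda\ge0$ the lookahead, a stage has four parts.

1. *Split.* Emit $F(U+i,[0,5k])$ for $i=0,\ldots,4k-1$. The candidates now have offsets $P_0\cup P_1$.
2. *Wait.* Emit $\lambda$ copies of $F(\emptyset,P_0\cup P_1)$.
3. *Test.* Toss a fair coin $\xi\in\{0,1\}$ and emit $k$ copies of $F(\emptyset,P_\xi)$. Retain the candidates in $P_\xi$.
4. *Realign.* If $\xi=1$, emit $4k+k'/2$ letters $\mathbf 0$. In either case, the retained candidates start the next frame at offsets $1,\ldots,k'/2$.

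After the last stage, emit $F(\emptyset,\{1\})^\omega$. This defines a finite chain. On each of its traces one candidate survives forever, so $J_{\rm hs}\le1$.

**Cost of a repair.** Consider the run of $\mathcal D_k$ on the repaired word during a wait or test frame that it starts at offset $e$. It is in a pulse state at no fewer than $k-1$ indices, all lying in $e+[6k,7k]$ modulo $N$. These indices can meet $P_i+[6k,7k)$ only if $e\in I_i$, where
$$I_0=(-k,2k),\qquad I_1=(3k,6k)\pmod N.$$
Call the frame *expensive* if $e\notin I_0\cup I_1$, or if it is a test frame and $e\notin I_\xi$. In an expensive frame the repair replaces $\mathbf 0$ by $\mathbf 1$ at least $k-1$ times.

The offset $e$ at the end of the split is determined before $\xi$ is visible, even with lookahead $\lambda$. With conditional probability $1/2$, the coin takes the following unfavorable value: $\xi=0$ if $e\in[2k,6k)$, and $\xi=1$ otherwise.

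In that event there are at least $k$ expensive frames. This is clear if no test frame starts in $I_\xi$. Otherwise, since the offset grows by at most one per frame, the run has started a wait or test frame at every offset in the gap preceding $I_\xi$. This gap is $[6k,39k]$ for $\xi=0$ and $[2k,3k]$ for $\xi=1$. Each has more than $k$ elements and avoids $I_0\cup I_1$.

The expected undiscounted cost of a stage is thus at least $Mk(k-1)/2\ge Mk^2/4$. All stages end by time
$$T_\lambda=kN+h\big((5k+\lambda)N+5k\big).$$
Every repair with lookahead $\lambda$ therefore has expected discounted cost at least
$$\gamma^{T_\lambda}Mhk^2/4. \tag{3}$$

**Parameters.** For $\lambda=0$ we have $T_0\le250hk^2$. Choose the largest $h$ such that $40k+1\le n$ and $hk^2\le2/(1-\gamma)$. The value $h=1$ is admissible. By maximality,
$$hk^2=\Omega\big(\min\{n^2\log n,\ 1/(1-\gamma)\}\big).$$
Since $\gamma^{1/(1-\gamma)}\ge1/4$ for $\gamma\ge1/2$, the factor $\gamma^{T_0}$ is at least an absolute constant. The first claim follows from (3) and Lemma 1. For fixed $\lambda$, choose $h$ by the condition $40k+1\le n$ alone and let $\gamma\to1$ in (3). ∎

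## APPENDIX B: Proof of Theorem 4

**Upper bound.** Delete the states of the Büchi automaton that accept no word. A finite or infinite word is then viable exactly when it labels a path from an initial state. The infinite case follows from König's lemma.

The powers of a Boolean $\nu\times\nu$ matrix are periodic from exponent $(\nu-1)^2+1$ on. Their period is the least common multiple of the periods of the components of its digraph [19], and so divides $\nu!$. Put $D=\nu^2$. Two states joined by a path of length $D+j\,\nu!$, for some $j\ge0$, are therefore joined by a path of length $D$.

The repair copies $w_t$ whenever the result is viable. Otherwise a *failure* occurs at $t$. Let $X$ be the set of states reachable in exactly $D$ steps from the states reached on $v_0\ldots v_{t-1}$. The repair picks a state of $X$ uniformly, outputs the label of such a path to it, and resumes at time $t+D$.

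Fix $w$, $T$, a viable infinite word $y$, and an infinite path labeled $y$. Call a step $t$ *exceptional* if $w_t\ne y_t$ or this path changes component at that step. A *stretch* is a maximal interval of non-exceptional steps in $[0,T]$.

We claim that a failure at $t$, in a stretch ending at $t'$, is the last one in that stretch with conditional probability at least $1/\nu$. This is clear if $t+D>t'$. Otherwise $x=w_{t+D}\ldots w_{t'}$ labels a piece of the fixed path inside one component. So $x$ is a prefix of the label $z$ of a closed path from the same state, with $\nu!$ dividing $|z|$. The word $y'=y_0\ldots y_{t+D-1}z^\omega$ is viable.

The monitor states reached on $v_0\ldots v_{t-1}$ and $y_0\ldots y_{t-1}$ are concurrent. By Lemma 3, some viable extension of $v_0\ldots v_{t-1}$ differs from $y'$ in only finitely many positions. On a path for this extension, for large $j$, the state $f$ at time $t+D+j|z|$ has an outgoing path labeled $x$. By periodicity, $f\in X$. If the repair picks $f$, it copies $x$ without failure. This proves the claim.

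Each stretch thus contains at most $\nu$ failures in expectation. Let $E=\Delta_T(w,y)$. If $E=0$, there is no failure up to time $T$. Otherwise there are at most $E+\nu-1$ exceptional steps and at most $E+\nu$ stretches. The expected number of failures is at most
$$(\nu+1)(E+\nu)\le(\nu+1)^2E.$$
Each failure alters at most $\nu^2$ letters. Summing with discounts as in Theorem 2 gives $\kappa_\phi(\gamma)\le M\nu^2(\nu+1)^2$. Finally, every LTL formula has a Büchi automaton with $2^{O(|\phi|)}$ states [17].

**Lower bound.** Over the propositions $b,c_1,\ldots,c_m$, define
$$\mathit{inc}=(c_1\leftrightarrow\bigcirc\neg c_1)\wedge\bigwedge_{i<m}\Big((c_{i+1}\leftrightarrow\bigcirc\neg c_{i+1})\leftrightarrow(c_i\wedge\bigcirc\neg c_i)\Big),$$
$$\psi_m=b\vee\Big(\bigwedge_i\neg c_i\ \wedge\ \big(\mathit{inc}\ \mathcal U\ \bigwedge_ic_i\big)\Big).$$
The formula $\psi_m$ has length $O(m)$. It says that either $b$ holds initially or the bits $c_i$ encode $t$ at every time $t<2^m$. All extensions of a viable word of length $2^m$ are viable. So the only recurrent monitor state reads every word, has period $1$, and is reachable from every state. Hence $\psi_m$ is recoverable.

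A chain emits $\emptyset$. It then emits $\emptyset^\omega$ with probability $2^{-m}$ and counts correctly otherwise. Adding $b$ at time $0$ on the first branch gives $J_{\rm hs}\le2^{-m}$. A causal repair either revises the first letter at cost at least $1$, or must supply the counter on the first branch. Therefore
$$\kappa_{\psi_m}(\gamma)\ge\sum_{t=1}^{2^m-1}\gamma^t,$$
which tends to $2^m-1$ as $\gamma\to1$. ∎
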